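# Negative Imaginary Feedback Equivalence and Robust Stabilization via Constant-Output Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when smooth state feedback can make a square affine nonlinear system negative imaginary (NI) with a smooth positive definite storage function. Under a rank regularity assumption, this is possible locally if and only if the system has generalized relative degree at most two and its dynamics under constant outputs have a Lyapunov function. The criterion holds globally, with proper functions, for systems of uniform relative degree at most two whose normalized input vector fields are complete. Involutivity is not needed. Such systems are globally stabilizable if they are globally minimum phase and their constant-output motions are ultimately bounded, uniformly over bounded sets of outputs. This is weaker than input-to-state stability of the internal dynamics. For systems in normal form, we also characterize when local equivalence is possible without an input transformation. A strict global version of these conditions, together with the above stability hypotheses, gives robust stabilization against a class of NI uncertainties whose output is not measured.

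**Keywords:** nonlinear negative imaginary systems, feedback equivalence, zero dynamics, robust stabilization.

## I. INTRODUCTION

Negative imaginary (NI) systems theory was developed in [1], [2] for the robust control of lightly damped structures with force inputs and position outputs. Its nonlinear version [4], which builds on counterclockwise dynamics [3], requires a storage function satisfying $\dot V\le u^T\dot y$. Unlike passivity, this property allows outputs of relative degree two.

Byrnes, Isidori and Willems [5] showed that a regular system can be made passive, with a positive definite storage function, exactly when it has relative degree one and is weakly minimum phase. Systems with feedthrough are treated in [6], and the linear NI problem is solved in [7].

The nonlinear NI problem was taken up by Shi, Petersen and Vladimirov [8]. They show that a system of relative degree at most two with an involutive input distribution can be made NI, and output strictly NI (OSNI). Their storage function is only semidefinite, so their global stabilization result assumes input-to-state stable (ISS) internal dynamics. Their robust controller uses the output of the uncertainty unless the decoupling matrix is the identity. In [9], the same authors obtain positive definite storage functions for internal dynamics $\dot\eta=M\eta+\pi(y)$ with $M$ nonsingular, where weak minimum phase is necessary and sufficient. The recent paper [10] reshapes the storage function of a system that is already NI.

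This paper treats general nonlinear internal dynamics. The relevant object is the dynamics obtained by holding the output at an arbitrary constant value. The contributions are as follows.

1. Theorems 1 and 2 give necessary and sufficient conditions for equivalence with a positive definite storage function. The local result needs only rank regularity. The global result holds, in particular, under uniform relative degree at most two and a completeness assumption. Neither needs involutivity. Weak minimum phase is not sufficient in general, but minimum phase is sufficient locally.
2. In the same global setting, Theorem 3 replaces the ISS assumption of [8] by global minimum phase and a boundedness condition on constant-output motions. It places no restriction on how $\dot y$ drives the internal dynamics.
3. For systems in normal form, Theorem 4 determines when feedback of the form $u=k(x)+v$ suffices locally. Under strict global versions of its conditions, Theorem 5 removes the measurement of the uncertainty from Theorem 3. For one input, the only additional condition is a positive high-frequency gain, and it is necessary.

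The NI property is passivity from $u$ to $\dot y$, and Lemma 1 and Theorem 1 adapt the method of [5], [6] to this output. Other borrowed ideas are credited where they are used.

Section II gives the definitions. Section III solves the equivalence problem, and Section IV treats stabilization under NI uncertainty. Section V contains examples, and Section VI concludes the paper.

*Notation:* Smooth means $C^\infty$. A nonnegative function is proper if its sublevel sets are compact. For a matrix $G$ of vector fields, $L_G\phi=d\phi\,G$, and $\operatorname{im}G$ is the distribution spanned by its columns. The flow of a vector field $X$ is $e^{tX}$.

## II. PRELIMINARIES

Consider the system
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$, the maps $f,g,h$ are smooth, $f(0)=0$ and $h(0)=0$. With $D=L_gh$, we have $\dot y=L_fh+Du$.

**Definition 1** ([4], [8]). A system is *NI* if there is a $C^1$ positive semidefinite storage function $V$ such that $\dot V\le u^T\dot y$ for all states and input values. It is *OSNI* if $\dot V\le u^T\dot y-\epsilon\|\dot y\|^2$ for some $\epsilon>0$.

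**Definition 2.** A *feedback transformation* is a law $u=\alpha(x)+\beta(x)v$ with $\alpha,\beta$ smooth, $\alpha(0)=0$ and $\beta(x)$ nonsingular. The system (1) is *locally NI (OSNI) equivalent* if such a law makes it NI (OSNI) from $v$ to $y$ near $x=0$, with a smooth positive definite storage function. It is *globally NI (OSNI) equivalent* if this holds on $\mathbb R^n$ and the storage function is also proper.

The following assumption is imposed on a ball about the origin for local statements, and on $\mathbb R^n$ for global ones.

**Assumption 1.** The matrix $D(x)$ has constant rank $p-m$, and $dh(0)\,[\,df(0)\ \ g(0)\,]$ has rank $p$.

The second requirement holds, for example, if $dh(0)$ has rank $p$ and the linearization is stabilizable.

Vector bundles over a ball or over $\mathbb R^n$ are trivial. Hence there are smooth nonsingular matrices $T(x),R(x)$ with $TDR=\operatorname{diag}(I_{p-m},0)$. Write
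$$TL_fh=\begin{bmatrix}\psi\\ \phi\end{bmatrix},\qquad gR=[\,G_1\ \ G_2\,],\qquad u=R\begin{bmatrix}\mu_1-\psi\\ \mu_2\end{bmatrix},$$
where $\phi,\mu_2\in\mathbb R^m$. With $f_0=f-G_1\psi$, the system becomes
$$\dot x=f_0+G_1\mu_1+G_2\mu_2,\qquad T\dot y=\begin{bmatrix}\mu_1\\ \phi(x)\end{bmatrix}.\tag{2}$$
Here $f_0(0)=0$, $\phi(0)=0$ and $L_{G_2}h=0$. The last $m$ rows of $T(0)dh(0)[\,df(0)\ \ g(0)\,]$ are $[\,d\phi(0)\ \ 0\,]$. Thus the second part of Assumption 1 says that $d\phi(0)$ has rank $m$.

Let $Z=\phi^{-1}(0)$. This is the set of states at which some input gives $\dot y=0$.

**Definition 3.** The system has *generalized relative degree at most two* at $x\in Z$ if $\Lambda(x)=L_{G_2}\phi(x)$ is nonsingular. The condition is void if $m=0$.

Other choices of $T,R$ multiply $\phi$ and $G_2$ by nonsingular matrices, so the definition does not depend on them. Where it holds, $Z$ is a submanifold whose tangent space is complementary to $\operatorname{im}G_2$. The motions with $\dot y\equiv0$ are then exactly the solutions of
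$$\dot z=F(z),\quad z\in Z,\qquad F=f_0-G_2\Lambda^{-1}L_{f_0}\phi.\tag{3}$$

**Definition 4.** Equation (3) is the *constant-output dynamics*. A *Lyapunov function* for (3) is a smooth positive definite function $W$ on $Z$ with $L_FW\le0$. The restriction of (3) to $h=0$ is the *zero dynamics*. The system is *(globally) minimum phase* if the origin is (globally) asymptotically stable for the zero dynamics.

Suppose (1) has a vector relative degree whose first $p-m$ entries are one and whose last $m$ entries are two. Let $A(x)$ be its decoupling matrix, and partition $y=(y_1,y_2)$ accordingly. We may then take $T=I$ and $R=A^{-1}$, which gives $\phi=\dot y_2$ and $\Lambda=I$. So Assumption 1 and Definition 3 are satisfied.

The global results of [8] use three hypotheses from [11]:

- **H1:** such a vector relative degree exists on all of $\mathbb R^n$;
- **H2:** the columns of $gA^{-1}$, and certain brackets of them with the normalized drift, are complete;
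- **H3:** the columns of $gA^{-1}$ commute.

## III. STATE FEEDBACK EQUIVALENCE TO A NONLINEAR NI SYSTEM

We first describe the storage functions that feedback can produce.

**Lemma 1.** *Suppose Assumption 1 holds and $d\phi$ has rank $m$ on $Z$. For a smooth $V\ge0$ with $V(0)=0$, the following are equivalent:*

*(i) some feedback transformation makes (1) NI with storage function $V$;*

*(ii) some feedback transformation makes (1) OSNI with storage function $V$;*

*(iii) $L_{f_0}V\le0$ on $Z$, and $(L_{G_2}V)^T=\Gamma\phi$ for a smooth nonsingular matrix $\Gamma(x)$.*

*Proof.* Clearly (ii) implies (i). Assume (i). Then $T^{-T}v=e(x)+B(x)\mu$ with $B$ nonsingular. In block form, the NI inequality is
$$L_{f_0}V+L_{G_1}V\mu_1+L_{G_2}V\mu_2\le\mu_1^T(e_1+B_{11}\mu_1+B_{12}\mu_2)+\phi^T(e_2+B_{21}\mu_1+B_{22}\mu_2).$$
Both sides are affine in $\mu_2$, so $L_{G_2}V=\mu_1^TB_{12}+\phi^TB_{22}$ for every $\mu_1$. Hence $B_{12}=0$, and $\Gamma=B_{22}^T$ is nonsingular. Taking $\mu=0$ and $x\in Z$ completes (iii).

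Assume (iii). Extend $-L_{f_0}V|_Z$ to a smooth function $\delta\ge0$. Hadamard's lemma and a partition of unity give a smooth $q$ with $L_{f_0}V=-\delta+\phi^Tq$. Both $L_{f_0}V$ and $\delta$ have zero differential at the origin, so $q(0)=0$. For $\epsilon>0$, define
$$v=T^T\begin{bmatrix}(L_{G_1}V)^T\\ q+\Gamma^T\mu_2\end{bmatrix}+\epsilon\dot y.\tag{4}$$
By (2), $T^{-T}v$ is affine in $\mu$. Its coefficient matrix is block lower triangular, with nonsingular diagonal blocks $\epsilon[(TT^T)^{-1}]_{11}$ and $\Gamma^T$. Also $v=0$ at $(x,\mu)=(0,0)$. Solving (4) for $u$ therefore gives a feedback transformation. Substitution yields $\dot V=v^T\dot y-\epsilon\|\dot y\|^2-\delta$. ∎

**Theorem 1.** *Suppose Assumption 1 holds near the origin. The following are equivalent:*

*(i) the system (1) is locally NI equivalent;*

*(ii) it is locally OSNI equivalent;*

*(iii) it has generalized relative degree at most two at the origin, and its constant-output dynamics have a Lyapunov function near the origin.*

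*Proof.* Lemma 1 applies near the origin, so (i) and (ii) are equivalent.

Assume (i), and let $H\ge0$ be the Hessian of the storage function $V$ at the origin. Differentiating $(L_{G_2}V)^T=\Gamma\phi$ there gives $G_2^TH=\Gamma\,d\phi$. Thus $HG_2(0)$ has rank $m$. Since $H\ge0$, it follows that
$$\Gamma(0)\Lambda(0)=G_2(0)^THG_2(0)>0.\tag{5}$$
Hence $\Lambda(0)$ is nonsingular. On $Z$ we have $L_{G_2}V=0$, so $W=V|_Z$ satisfies $L_FW=L_{f_0}V\le0$.

Assume (iii), with Lyapunov function $W$. The map $(z,s)\mapsto z+G_2(z)s$ on $Z\times\mathbb R^m$ is a diffeomorphism near the origin. In these coordinates, let $V=W(z)+\frac12\|s\|^2$. Then $L_{G_2}V$ vanishes on $Z$, so $(L_{G_2}V)^T=\Gamma\phi$ for a smooth $\Gamma$. Differentiating as above gives $\Gamma(0)\Lambda(0)=I$, so $\Gamma$ is nonsingular near the origin. On $Z$, $L_{f_0}V=L_FW\le0$. Lemma 1 gives (ii). ∎

**Remark 1.** Consider the systems of [9], with $\pi$ smooth and $\pi(0)=0$. If $P>0$ and $M^TP+PM\le0$, the function
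$$W=(\eta+M^{-1}\pi(y))^TP(\eta+M^{-1}\pi(y))+\|y\|^2,$$
which has the form used there, is a Lyapunov function for (3). Conversely, restricting any Lyapunov function to $y=0$ shows that $M$ is Lyapunov stable. So Theorem 1 contains the criterion of [9, Theorem 1].

The global difficulty is to keep $\Gamma$ nonsingular far from $Z$ when $\operatorname{im}G_2$ is not involutive. We use the following hypotheses.

**Assumption 2.** Assumption 1 holds on $\mathbb R^n$, and the system has generalized relative degree at most two at every point of $Z$.

**Condition C.** There is a diffeomorphism $\Psi:Z\times\mathbb R^m\to\mathbb R^n$ with $\Psi(z,0)=z$ and $h(\Psi(z,s))=h(z)$ such that, in the coordinates $(z,s)$:

- **C1:** at $s=0$, every vector in $\operatorname{im}G_2$ has zero $z$-component;
- **C2:** at each point with $s\ne0$, $\operatorname{im}G_2$ contains a vector $(0,\nu)$ with $s^T\nu\ne0$.

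The next lemma shows that these hypotheses need only H1 and part of H2.

**Lemma 2.** *If H1 holds and the last $m$ columns of $gA^{-1}$ are complete, then Assumption 2 and Condition C hold.*

*Proof.* Assumption 2 was checked in Section II. The columns $X_1,\dots,X_m$ in question form $G_2$. They satisfy $L_{X_i}h=0$ and $L_{X_i}\phi_j=\delta_{ij}$. As in [11], compose their flows:
$$\Psi(z,s)=e^{s_mX_m}\circ\cdots\circ e^{s_1X_1}(z).$$
Then $h(\Psi(z,s))=h(z)$ and $\phi(\Psi(z,s))=s$. A smooth inverse is obtained by setting $s=\phi(x)$ and undoing the flows in reverse order.

At any point where $s_j=0$ for all $j>i$, we have $X_i=\partial/\partial s_i$. This gives C1. Taking $i$ to be the last index with $s_i\ne0$ gives C2. ∎

The following factorization uses a path argument in the style of Moser [12].

**Lemma 3.** *Let $\sigma:Z\times\mathbb R^m\to\mathbb R^m$ be smooth and vanish exactly at $s=0$. Suppose $\partial_s\sigma(z,0)$ is nonsingular for all $z$. Then $\sigma=N(z,s)s$ for a smooth, everywhere nonsingular matrix $N$.*

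*Proof.* Write $\sigma=\Theta(z,s)s$ by Hadamard's lemma, so that $\Theta(z,0)$ is nonsingular. For $t\in[0,1]$, put $\Theta_t=\Theta(z,ts)$ and $\sigma_t=\Theta_ts$. Then $\sigma_t\ne0$ whenever $s\ne0$.

The equation $\partial_t\sigma_t=B\sigma_t$ is solved by $B=(\partial_t\Theta_t)\Theta_t^{-1}$ where $\Theta_t$ is nonsingular. It is solved by $B=(\partial_t\sigma_t)\sigma_t^T/\|\sigma_t\|^2$ where $s\ne0$. These two open sets cover $[0,1]\times Z\times\mathbb R^m$, so a partition of unity gives a global smooth solution $B$.

Solve $\partial_tN_t=BN_t$ with $N_0=\Theta(z,0)$. The matrix $N_t$ is smooth and nonsingular, and $N_ts=\sigma_t$ by uniqueness of solutions. Take $N=N_1$. ∎

**Lemma 4.** *Suppose Assumption 2 and Condition C hold. Let $W\ge0$ be smooth on $Z$, with $W(0)=0$ and $L_FW\le0$. Then, for some smooth $c(z)\ge1$, a global feedback transformation makes (1) OSNI with storage function*
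$$V(z,s)=W(z)+\tfrac12c(z)\|s\|^2.\tag{6}$$

*Proof.* Let $G_z$ and $G_s$ be the components of $G_2$. By C1, $G_z(z,0)=0$. Since $G_2$ has rank $m$ on $Z$, the matrix $G_s(z,0)$ is nonsingular. The map
$$\sigma=(L_{G_2}V)^T=(dW\,G_z)^T+c\,G_s^Ts+\tfrac12\|s\|^2(dc\,G_z)^T$$
vanishes at $s=0$. It vanishes nowhere else, because the vector in C2 gives $dV(0,\nu)=c\,s^T\nu\ne0$.

We have $\partial_s\sigma(z,0)=Y(z)+c(z)G_s(z,0)^T$, where $Y$ does not depend on $c$. This matrix is nonsingular if $c(z)>\|G_s(z,0)^{-T}Y(z)\|$. Fix a smooth $c\ge1$ with this property.

Lemma 3 now applies to both $\sigma$ and $\phi$, giving $\sigma=N_\sigma s$ and $\phi=N_\phi s$. Thus $\sigma=\Gamma\phi$ with $\Gamma=N_\sigma N_\phi^{-1}$ nonsingular. On $Z$, $L_{f_0}V=L_FW\le0$. Apply Lemma 1. ∎

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) Under Condition C, the system (1) is globally NI (OSNI) equivalent if and only if its constant-output dynamics have a proper Lyapunov function.*

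*(b) If $Z$ is connected and $\operatorname{im}G_2$ is involutive, then Condition C is also necessary for global NI equivalence.*

*Proof.* (a) By Lemma 1, a proper positive definite storage function restricts to a proper Lyapunov function on the closed set $Z$. Conversely, if $W$ is a proper Lyapunov function, then (6) is proper and positive definite, and Lemma 4 applies.

(b) Let $V$ be the storage function, and put $\sigma=(L_{G_2}V)^T=\Gamma\phi$. On $Z$, the matrix $S=L_{G_2}\sigma=\Gamma\Lambda$ is nonsingular. The entries of $S-S^T$ are values of $dV$ on brackets of columns of $G_2$, so they vanish on $Z$ by involutivity. By (5) and connectedness, $S>0$ on $Z$.

Extend $S|_Z$ to a smooth positive definite matrix $\hat S$ on $\mathbb R^n$, and set
$$\rho=\sigma^T\hat S^{-1}\sigma,\qquad E=\frac{G_2\hat S^{-1}\sigma}{1+\rho}.$$
Then $L_EV=\rho/(1+\rho)\in[0,1)$. Since $V$ is proper, $E$ is complete. Moreover, $E$ vanishes on $Z$, and $L_E\sigma=\sigma+O(\|\sigma\|^2)$ near each point of $Z$.

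We use [13, Proposition 2.7]. It states that a complete vector field which vanishes on a submanifold, and whose linear approximation on the normal bundle is the Euler field, is the image of the Euler field under a tubular neighbourhood embedding. Here $d\sigma$ trivializes the normal bundle. We obtain an embedding $\Psi:Z\times\mathbb R^m\to\mathbb R^n$ with $\Psi(z,0)=z$ that carries $\sum_is_i\,\partial/\partial s_i$ to $E$.

The image of $\Psi$ is an open neighbourhood of $Z$ that is invariant under the flow of $E$. Every backward trajectory of $E$ is bounded and, by LaSalle's principle, has a limit point in $Z$. Hence $\Psi$ is onto. The rays $t\mapsto\Psi(z,ts)$ are tangent to $\operatorname{im}G_2$ for $t>0$, and also at $t=0$ by continuity. This gives C1 and C2. Since $L_{G_2}h=0$, it also gives $h(\Psi(z,s))=h(z)$. ∎

We next obtain the required Lyapunov function from properties of trajectories.

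**Assumption 3.** The system is globally minimum phase. Also, for every $r\ge0$ there is a number $b_r$ such that each solution of (3) with $\|h(z)\|\le r$ exists for all $t\ge0$ and satisfies $\limsup_{t\to\infty}\|z(t)\|\le b_r$.

The ISS assumption of [8] implies Assumption 3, as one sees by applying the ISS estimate with $y$ constant and $\dot y=0$.

Let $\mathcal A\subset Z$ be the union of the trajectories of (3) that are defined and bounded on all of $\mathbb R$. For $y\ne0$, this set may contain several equilibria or periodic orbits. We construct a function that vanishes on all of it, using integrals along trajectories as in Massera's converse theorem [14].

**Lemma 5.** *Under Assumptions 2 and 3, $\mathcal A\cap h^{-1}(0)=\{0\}$. Moreover, there is a smooth $W_0\ge0$ on $Z$ such that $L_FW_0\le0$, $W_0^{-1}(0)=\mathcal A$, and $W_0+\|h\|^2$ is proper.*

*Proof.* Suppose all trajectories of a continuous semiflow on a closed subset of $\mathbb R^n$ eventually remain in one bounded set. Then the union of its bounded complete trajectories is compact and attracts compact sets uniformly [15, Section 3.4].

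Apply this to the invariant sets $Z_r=\{z\in Z:\|h(z)\|\le r\}$. Each $\mathcal A\cap Z_r$ is compact. Therefore $\mathcal A$ is closed, and it attracts every compact subset of $Z$ uniformly. Global asymptotic stability implies that the origin attracts the compact invariant set $\mathcal A\cap Z_0$ uniformly. Hence $\mathcal A\cap Z_0=\{0\}$.

Let $\Delta(z)$ be the distance from $z$ to $\mathcal A$ in the metric $\|z-z'\|+\|h(z)-h(z')\|$. For $k\ge1$, choose a smooth $\omega_k\ge0$ on $Z$ that is positive exactly where $\Delta>1/k$. Arrange that $\omega_1\ge\|F\|$ where $\Delta\ge2$. Define
$$W_k(z)=\int_0^\infty\omega_k(e^{tF}z)\,dt.$$
For $z$ in a compact set, the integrand vanishes after a common finite time. So $W_k$ is smooth, $L_FW_k=-\omega_k$, and $W_k=0$ on $\mathcal A$.

Choose $\epsilon_1=1$, and choose $\epsilon_k>0$ decreasing fast enough that $W_0=\sum_{k\ge1}\epsilon_kW_k$ converges with all derivatives on compact sets. Then $L_FW_0\le0$ and $W_0^{-1}(0)=\mathcal A$.

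Along (3), $h$ is constant, so $\Delta$ changes at a rate of at most $\|F\|$. Hence $W_0\ge W_1\ge\Delta-2$. If $W_0(z)\le a$ and $\|h(z)\|\le r$, then $z$ lies within distance $a+3$ of the compact set $\mathcal A\cap Z_{r+a+3}$. This proves properness. ∎

**Corollary 1.** *(a) Under Assumptions 2 and 3 and Condition C, the system (1) is globally OSNI equivalent.*

*(b) Under Assumption 1, every minimum phase system with generalized relative degree at most two at the origin is locally OSNI equivalent.*

*Proof.* For (a), use $W=W_0+\|h\|^2$ in Theorem 2.

For (b), note that $dh(0)$ has rank $p$ and annihilates $\operatorname{im}G_2(0)$. So $h|_Z$ is a submersion at the origin, and $Z$ has local coordinates $(\eta,y)$. Let $U(\eta)$ be a smooth strict local Lyapunov function for the zero dynamics [16].

Take $a>0$ small, and then $r>0$ so small that $L_FU<0$ when $U=a$ and $\|y\|\le r$. The compact set $\{U\le a,\ \|y\|\le r\}$ and its interior are positively invariant. The union of the complete trajectories in this set attracts it uniformly and meets $y=0$ only at the origin. The construction of Lemma 5 therefore gives a Lyapunov function $W_0+\|y\|^2$ on the interior. Apply Theorem 1. ∎

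## IV. CONTROLLER SYNTHESIS IN THE PRESENCE OF NONLINEAR NI UNCERTAINTY

As in [8], consider the interconnection
$$\dot x=f(x)+g(x)(u+w),\quad y=h(x),\qquad \dot x_c=f_c(x_c,y),\quad w=h_c(x_c).\tag{7}$$
Here $f_c$ is locally Lipschitz, $h_c$ is $C^1$, $f_c(0,0)=0$ and $h_c(0)=0$.

**Definition 5.** Let $\Phi:\mathbb R^p\to\mathbb R$ be $C^1$ and positive definite. The class $\mathcal U(\Phi)$ consists of the NI uncertainties, of any order, that have a storage function $V_c$ and satisfy:

- **U1:** $\Phi(y)+V_c(x_c)-y^Th_c(x_c)$ is positive definite and proper in $(y,x_c)$;
- **U2:** no bounded trajectory has a constant input $\bar y\ne0$ and the constant output $\nabla\Phi(\bar y)$.

A controller *robustly stabilizes* (7) against $\mathcal U(\Phi)$ if, for every member of the class, the origin is Lyapunov stable and all solutions are bounded for $t\ge0$, with $x(t)\to0$ and $w(t)\to0$.

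Condition U1 is the definiteness condition of [8], with properness added for the global conclusion. Condition U2 is the steady-state property used in the proof given there. Lossless uncertainties are allowed.

The next lemma uses the Lyapunov function with a cross term from [4], [8], and gradient output feedback as in [8], [10]. Its key step is to show that $v=0$ on every bounded complete constant-output motion.

**Lemma 6.** *Suppose Assumptions 2 and 3 hold. Suppose a feedback transformation and a smooth $V\ge0$ with $V^{-1}(0)=\mathcal A$ satisfy $\dot V\le v^T\dot y$, with strict inequality whenever $\dot y\ne0$. Connect an uncertainty in $\mathcal U(\Phi)$ through $v=w-\nabla\Phi(y)$. Then*
$$\mathcal V(x,x_c)=V(x)+\Phi(y)+V_c(x_c)-y^Tw\tag{8}$$
*is positive definite and nonincreasing. Along every bounded solution, $x\to0$ and $w\to0$.*

*Proof.* By U1, $\mathcal V\ge0$, and equality requires $y=0$, $x_c=0$ and $x\in\mathcal A$. Lemma 5 then gives $x=0$. Since $\dot V_c\le y^T\dot w$,
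$$\dot{\mathcal V}\le\dot V-v^T\dot y\le0.$$

The closed-loop vector field is continuous. Thus every point of the limit set of a bounded solution lies on a complete solution contained in that set. Along such a solution $\mathcal V$ is constant, so $y$ equals a constant $\bar y$. Its component $x(\cdot)$ is a bounded complete trajectory of (3), and so lies in $\mathcal A$.

The function $V$ attains its minimum on $\mathcal A$, so $dV(x(t))=0$. Differentiating in time gives $\nabla^2V(x(t))\,\dot x(t)=0$. These two identities show that $\dot V$, viewed as a function of $(x,v)$, has zero differential at $(x(t),v(t))$.

The nonpositive function $\dot V-v^T\dot y$ vanishes at that point, so its differential is also zero. As $\dot y=0$ there, we obtain $v(t)^Td\dot y=0$. By (2), the map $(x,v)\mapsto\dot y$ is a submersion at its zeros. Hence $v(t)=0$.

It follows that $w\equiv\nabla\Phi(\bar y)$, and U2 gives $\bar y=0$. Therefore $w=0$ and $x\in\mathcal A\cap h^{-1}(0)=\{0\}$ throughout the limit set. ∎

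**Remark 2.** Suppose the uncertainty is zero-state detectable, meaning that zero input and zero output imply $x_c\to0$. Then the limit set contains the origin, so $\mathcal V\to0$ and $x_c\to0$. For such uncertainties, Theorems 3 and 5 below give global asymptotic stability of the whole interconnection.

**Theorem 3.** *Suppose Assumptions 2 and 3 and Condition C hold. There is a feedback transformation $(\alpha,\beta)$ such that:*

*(a) the smooth law $u=\alpha(x)-\beta(x)y$ globally asymptotically stabilizes (1);*

*(b) for every $\Phi$ as in Definition 5, the law $u=\alpha(x)+\beta(x)(w-\nabla\Phi(y))-w$ robustly stabilizes (7) against $\mathcal U(\Phi)$.*

*Proof.* Apply Lemma 4 to the function $W_0$ of Lemma 5. The resulting feedback transformation and storage function satisfy the hypotheses of Lemma 6.

A bound on $\mathcal V$ bounds $y$ and $x_c$ by U1, and bounds $s$ and $W_0(z)$ by (6). Since $h(z)=y$, Lemma 5 then bounds $z$. So $\mathcal V$ is proper, and (b) follows from Lemma 6. Part (a) is the case with no uncertainty and $\Phi(y)=\frac12\|y\|^2$. ∎

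Like the controller of [8], the law in (b) uses $w$ unless $\beta=I$. We now determine when $\beta=I$ is possible. We work in the normal form
$$\begin{aligned}\dot\eta&=f^*(\eta,y,s),&\qquad\dot y_1&=a_1+A_{11}u_1+A_{12}u_2,\\ \dot y_2&=s,&\qquad\dot s&=a_2+A_{21}u_1+A_{22}u_2,\end{aligned}\tag{9}$$
where the $a_i$ and the blocks $A_{ij}$ of the nonsingular decoupling matrix depend on the whole state. This form exists locally if (1) has a vector relative degree at most two and $\operatorname{im}g$ is involutive. It exists globally under H1–H3 [8], [11].

Here $Z=\{s=0\}$ and $z=(\eta,y)$. The dynamics (3) are $\dot\eta=f^*(\eta,y,0)$, $\dot y=0$. Consider the conditions:

- **R1:** $A_{12}=0$ and $A_{11}+A_{11}^T\ge0$;
- **R2:** $A_{22}(0)$ is symmetric positive definite and, for each $z$, the map $s\mapsto A_{22}(z,s)^{-T}s$ has a symmetric Jacobian.

Under R1, $A_{11}$ and $A_{22}$ are nonsingular. Under R2, the function
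$$K(z,s)=\int_0^1t\,s^TA_{22}(z,ts)^{-1}s\,dt\tag{10}$$
satisfies $\nabla_sK=A_{22}^{-T}s$. It plays the role of a kinetic energy, and R2 resembles the integrability conditions for Hamiltonian control systems [17]. If $A_{22}$ does not depend on $s$, R2 reduces to $A_{22}=A_{22}^T>0$.

**Lemma 7.** *Suppose (9) satisfies R1 and R2. Let $W(z)\ge0$ and $\lambda(x)>0$ be smooth, with $W(0)=0$. There is a smooth law $u=k(x)+v$, with $k(0)=0$, under which $V=W+K$ satisfies*
$$\dot V=v^T\dot y+L_FW(z)-\dot y_1^TA_{11}^{-1}\dot y_1-\lambda\|s\|^2.\tag{11}$$

*Proof.* Let subscripts on $V$ denote partial derivatives. Substitute $u_1=A_{11}^{-1}(\dot y_1-a_1)$ and use $V_sA_{22}=s^T$. This gives $\dot V=\ell+b^T\dot y_1+s^Tu_2$, where
$$\ell=V_\eta f^*+V_{y_2}s+V_s(a_2-A_{21}A_{11}^{-1}a_1),\qquad b^T=V_{y_1}+V_sA_{21}A_{11}^{-1}.$$
Since $\ell(z,0)=L_FW(z)$, we can write $\ell=L_FW(z)+s^Tq$ with $q$ smooth. Here $q(0)=0$ because $d\ell(0)=0$. Also $b(0)=0$. The choice
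$$k_1=-A_{11}^{-1}a_1-b,\qquad k_2=-q-\lambda s\tag{12}$$
gives $v_1=A_{11}^{-1}\dot y_1+b$ and $v_2=u_2+q+\lambda s$. Equation (11) follows. ∎

**Theorem 4.** *Suppose (1) has the normal form (9) near the origin. It is locally NI equivalent by a law $u=k(x)+v$ if and only if, near the origin, R1 and R2 hold and the constant-output dynamics have a Lyapunov function.*

*Proof.* For sufficiency, apply Lemma 7 to the Lyapunov function $W$. By R2, $W+K$ is positive definite near the origin. By R1, $\dot y_1^TA_{11}^{-1}\dot y_1\ge0$, so (11) gives the NI inequality.

For necessity, Theorem 1 supplies the Lyapunov function. The NI inequality reads
$$\dot V\le(u_1-k_1)^T(a_1+A_{11}u_1+A_{12}u_2)+(u_2-k_2)^Ts$$
for all $u$. Its quadratic part in $u_1$ gives $A_{11}+A_{11}^T\ge0$. Equating the coefficients of $u_2$ gives
$$V_{y_1}A_{12}+V_sA_{22}=(u_1-k_1)^TA_{12}+s^T$$
for all $u_1$. Hence $A_{12}=0$ and $\nabla_sV=A_{22}^{-T}s$. The Jacobian in R2 is therefore the Hessian $V_{ss}$, which is symmetric. At the origin it is positive semidefinite and equals $A_{22}(0)^{-T}$, so it is positive definite. ∎

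**Theorem 5.** *Suppose (1) has the normal form (9) globally and satisfies Assumption 3. Suppose R1 and R2 hold everywhere, with $A_{11}+A_{11}^T>0$ and $A_{22}+A_{22}^T>0$. Then there is a smooth $k$ such that, for every $\Phi$ as in Definition 5, the law*
$$u=k(x)-\nabla\Phi(y)$$
*robustly stabilizes (7) against $\mathcal U(\Phi)$.*

*Proof.* Apply Lemma 7 with $W=W_0$. By (10), $K>0$ for $s\ne0$, so $V^{-1}(0)=\mathcal A$. By (11), Lemma 6 applies for any smooth $\lambda>0$. It remains to prove boundedness, since $K$ need not be proper in $s$.

Let $A_2=[\,A_{21}\ \ A_{22}\,]$. Under (12),
$$\dot s=\chi(x)+A_2v-\lambda A_{22}s,$$
where $\chi=a_2+A_{21}k_1-A_{22}q$ does not depend on $\lambda$. Using nonlinear damping [16], choose a smooth $\lambda>0$ such that
$$\tfrac12\lambda\,(A_{22}+A_{22}^T)\ge(\|\chi\|+\|A_2\|)I.$$
Then $s^T\dot s\le0$ whenever $\|s\|\ge\max\{1,\|v\|\}$.

On the maximal interval of a solution, $\mathcal V$ is nonincreasing. As in Theorem 3, this bounds $y$, $x_c$ and $z$. Hence $v=w-\nabla\Phi(y)$ is bounded, and so is $s$. The solution therefore exists and is bounded for all $t\ge0$. Lemma 6 completes the proof. ∎

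With one input, the conditions on $A$ reduce to a sign, and no $C^1$ state feedback can avoid this condition. The necessity argument is a linear converse of the kind studied in [18].

**Corollary 2.** *Let $p=1$. Suppose (1) has the normal form (9) globally and satisfies Assumption 3. Let $\Phi(y)=\frac\kappa2y^2$ with $\kappa>0$. Some $C^1$ law $u=k(x)$ with $k(0)=0$ robustly stabilizes (7) against $\mathcal U(\Phi)$ if and only if $A(0)>0$.*

*Proof.* If $A(0)>0$, then $A>0$ everywhere, and Theorem 5 applies.

Conversely, let $P(\zeta)$ be the transfer function from $w$ to $y$ of the linearized controlled plant. Then $P(\zeta)\sim A(0)\zeta^{-r}$ at infinity, where $r\in\{1,2\}$. The class $\mathcal U(\Phi)$ contains
$$c_2\ddot w+c_1\dot w+c_0w=y,\qquad V_c=\tfrac12(c_2\dot w^2+c_0w^2),$$
for all $c_1,c_2>0$ and $c_0>1/\kappa$. Lyapunov stability excludes eigenvalues of the linearized loop with positive real part. Hence $P(\zeta)\ne c_0+c_1\zeta+c_2\zeta^2$ when $\operatorname{Re}\zeta>0$.

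Put $Q=P-1/\kappa$. For real $\zeta>0$, we get $Q(\zeta)\le0$ away from poles. For $\zeta$ in the open first quadrant, $Q(\zeta)$ avoids the sector of arguments in $(0,2\arg\zeta)$. So $Q$ has no zero or pole in this quadrant, since every argument is attained near such a point.

The branch $\vartheta=\arg Q\in[2\arg\zeta,2\pi]$ is thus a bounded harmonic function on the quadrant. Its lower limit is at least $\pi$ at all but finitely many boundary points. The minimum principle for bounded harmonic functions gives $\vartheta\ge\pi$, so $\operatorname{Im}P\le0$. Letting $\zeta\to\infty$ along $\arg\zeta=\pi/4$ gives $A(0)>0$. ∎

## V. EXAMPLES

**Example 1 (neither involutivity nor ISS).** Let $y,s,u\in\mathbb R^2$, with subscripts denoting scalar components, and consider
$$\dot\eta=-\eta+y_1+\eta^2s_1+s_2u_1,\qquad\dot y=s,\qquad\dot s=u.$$
The bracket of the input fields is a nonzero multiple of $\partial/\partial\eta$, so their span is not involutive. With $s\equiv(1,0)$, the state $\eta$ can escape in finite time. Neither [8] nor [9] applies.

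However, $A=I$, both input fields are complete, and (3) is $\dot\eta=-\eta+y_1$, $\dot y=0$. So Lemma 2, Corollary 1 and Theorem 3 apply. Explicitly, put $e=\eta-y_1$ and
$$u_1=v_1-(\eta^2-1)e-s_1,\qquad u_2=v_2-eu_1-s_2.$$
Then $V=\frac12(e^2+\|s\|^2)$ satisfies $\dot V=v^T\dot y-\|\dot y\|^2-e^2$. The choice $v=-y$ is globally asymptotically stabilizing.

**Example 2 (weak minimum phase is not sufficient).** Consider
$$\dot\eta=\begin{bmatrix}y&1\\-1&y\end{bmatrix}\eta+\begin{bmatrix}y\\0\end{bmatrix},\qquad\dot y=u.$$
The zero dynamics conserve $\|\eta\|^2$, and the linearization satisfies the criterion of [9]. For every constant $y>0$, however, the $\eta$-dynamics have eigenvalues $y\pm j$. The origin of (3) is therefore unstable. By Theorem 1, the system is not locally NI equivalent.

**Example 3 (uniformity in Assumption 3 cannot be dropped).** Consider
$$\dot\eta=-\eta(1-\eta y)^2-\eta^2s,\qquad\dot y=s,\qquad\dot s=u.$$
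The zero dynamics are $\dot\eta=-\eta$. For each constant $y\ne0$, $\eta$ converges to $0$ or $1/y$. Thus every output value has an ultimate bound, but these bounds are not uniform near $y=0$.

The function $\eta^2+y^2$ is a proper Lyapunov function for (3), so the system is globally OSNI equivalent by Theorem 2. On the other hand,
$$\frac{d}{dt}(\eta y)=(1-\eta y)\big(\eta s-\eta y(1-\eta y)\big).$$
The set $\eta y=1$ is invariant under every input. No controller can stabilize this system globally.

## VI. CONCLUSION

Under rank regularity, local NI equivalence with a smooth positive definite storage function is determined by a generalized relative degree condition and a Lyapunov function for the constant-output dynamics. The criterion is global under Assumption 2 and Condition C, which do not require commuting input fields. In that setting, global minimum phase and locally uniform ultimate boundedness under constant outputs replace ISS for stabilization. For systems in normal form, explicit symmetry and positivity conditions on the decoupling matrix also remove the need to measure the uncertainty. Systems for which $L_gh$ changes rank are not covered. The stabilization results also exclude plants that are only weakly minimum phase, a class of which is studied under OSNI uncertainty in [9].

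## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

[2] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Syst. Mag.*, vol. 30, no. 5, pp. 54–72, 2010.

[3] D. Angeli, "Systems with counterclockwise input-output dynamics," *IEEE Trans. Autom. Control*, vol. 51, no. 7, pp. 1130–1143, 2006.

[4] A. G. Ghallab, M. A. Mabrok, and I. R. Petersen, "Extending negative imaginary systems theory to nonlinear systems," in *Proc. IEEE Conf. Decision and Control*, 2018, pp. 2348–2353.

[5] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, no. 11, pp. 1228–1240, 1991.

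[6] G. Santosuosso, "Passivity of nonlinear systems with input-output feedthrough," *Automatica*, vol. 33, no. 4, pp. 693–697, 1997.

[7] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems," arXiv:2109.11273, 2021.

[8] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Making nonlinear systems negative imaginary via state feedback," arXiv:2203.13603, 2022.

[9] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Negative imaginary state feedback equivalence for a class of nonlinear systems," arXiv:2206.03081, 2022.

[10] K. Shi and I. R. Manchester, "Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping," arXiv:2605.06097, 2026.

[11] C. I. Byrnes and A. Isidori, "Asymptotic stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, no. 10, pp. 1122–1137, 1991.

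[12] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, pp. 286–294, 1965.

[13] H. Bursztyn, H. Lima, and E. Meinrenken, "Splitting theorems for Poisson and related structures," *J. Reine Angew. Math.*, vol. 754, pp. 281–312, 2019; arXiv:1605.05386.

[14] J. L. Massera, "On Liapounoff's conditions of stability," *Ann. of Math.*, vol. 50, pp. 705–721, 1949.

[15] J. K. Hale, *Asymptotic Behavior of Dissipative Systems*. American Mathematical Society, 1988.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] P. E. Crouch and A. J. van der Schaft, *Variational and Hamiltonian Control Systems*. Springer, 1987.

[18] S. Z. Khong, D. Zhao, and A. Lanzon, "Converse negative imaginary theorems," arXiv:2306.02016, 2023.
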